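\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}
\usepackage{enumitem}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Thin}{\mathsf{T}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Jac}{Jac}
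\DeclareMathOperator{\LC}{LC}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{Polynomial-Time Correlated Sampling for Log-Concave Distributions:\\[2pt]
\large Covariance Envelopes and Bridge Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties who share a random seed can sample from distributions at total variation distance $\delta$, without communicating, and obtain the same point with probability $(1-\delta)/(1+\delta)$. This step turns stable learners into replicable ones, and the standard procedures for it take time exponential in the dimension. We attain the same agreement probability, up to a vanishing loss, in polynomial time for all log-concave distributions of polynomial aspect ratio. Each party needs only an evaluation oracle for its own density. For convex bodies the result is a polynomial-time MinHash, whose outputs coincide with probability at least the ratio of intersection volume to union volume, minus $o(1)$. No sampler has a better guarantee in terms of $\delta$, even for boxes and with unlimited time. The main step is a reduction. We run stochastic localization several steps ahead on shared noise and return along a Brownian bridge. This represents the target as a random Gaussian chain with only polylogarithmically many steps, while almost preserving the overlap between any two targets. The reduction uses only an envelope on the covariances of Gaussian tilts, so it also covers weighted matroid bases, determinantal point processes, and diffusion models with one-sided Lipschitz scores.
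\end{abstract}

\section{Introduction}\label{sec:intro}

In correlated sampling, one party holds a distribution $P$, another holds $Q$, and each draws a sample using a common seed. They want the samples to be identical. If $\TV(P,Q)=\delta$, they can succeed with probability $(1-\delta)/(1+\delta)$ \citep{broder,kleinberg,holenstein}, and this is the best general guarantee \citep{bavarian}. Learning theory uses the procedure to convert closeness of output distributions into equality of outputs. It underlies algorithms for user-level privacy \citep{ghazi} and the general constructions of replicable learners, which return the same hypothesis on two independent samples \citep{impagliazzo,bun,kalavasis}.

These constructions are not efficient. They scan a public sequence of proposals until one is accepted, and in dimension $d$ this can take exponentially many trials. Some structure is needed to do better: under a cryptographic assumption, private learners cannot in general be made replicable in polynomial time \citep{bun}. For ordinary sampling, the standard structure that gives polynomial time is log-concavity \citep{lovasz}. We ask whether it also gives polynomial-time correlated sampling. Running a Langevin sampler twice on the same noise does not answer the question, because it produces points that are close and typically not equal.

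The answer is yes. For log-concave $P$ and $Q$ with aspect ratio at most $R$, in the sense of \cref{def:lc}, our sampler has total variation error $\eta$, runs in expected time polynomial in $\nu=dR/\eta$, and satisfies
\begin{equation}\label{eq:headline}
\Pr(X_P=X_Q)\ \ge\ \frac{1-\delta}{1+\delta}-\frac{\sqrt{2\delta}}{(\log\nu)^{1/3}}-\eta .
\end{equation}
The two distributions may differ in location, covariance, support and shape, and neither party knows anything about the other's distribution beyond $d$ and $R$.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A reduction to a short Gaussian chain} (\cref{sec:reduction}). Any distribution whose Gaussian tilts obey a covariance envelope is, after slight smoothing, a mixture of endpoints of chains with spherical Gaussian steps. The mixing variable does not depend on the distribution, so it can be shared. Revealing it increases relative entropy by a factor arbitrarily close to $1$ (\cref{lem:lookahead}) and therefore costs almost no overlap (\cref{prop:overlap}). The number of steps depends on the envelope and has no further dependence on the dimension.
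\item \textbf{Near-optimal agreement in polynomial time} (\cref{sec:chain,sec:sampler}). Short chains can be handled by recursive resampling. Combining the two gives a sampler for the envelope class (\cref{thm:general}) and proves \eqref{eq:headline} (\cref{thm:lc}). The leading term cannot be improved within the log-concave class (\cref{prop:lower}).
\item \textbf{Consequences for learning and for discrete models} (\cref{sec:consequences}). A learner that is stable in total variation and has log-concave output can be made replicable in polynomial time, with no extra data. The agreement bound also holds for weighted matroid bases and determinantal point processes.
\end{enumerate}

\paragraph{Related work.}
The closest earlier work concerns translates of one fixed distribution. \citet{kindler} use correlated sampling of translates to round points of $\R^d$ with dimension-free sensitivity, in exponential time. \citet{hopkins} relate such roundings to replicable mean estimation and leave their efficient construction open. That the losses of independent coordinates should add in squared Hellinger distance is an insight of \citet{barak} and \citet{kindler}. Our concern is with dependent coordinates and with shapes that differ between the parties. We know of no earlier polynomial-time sampler with dimension-free agreement for convex bodies, or for Gaussians with different covariances. Correlated rounding on the hypersimplex \citep{naor,anarihaqi,cesari} bounds the expected Hamming distance between outputs, whereas we ask for equality.

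We use several existing tools. Stochastic localization is due to \citet{eldan}, and we use its description as a Gaussian observation process \citep{elalaoui}. \citet{ams} showed that a sampler based on it is stable in Wasserstein distance. \citet{lehec} derives transport inequalities by comparing diffusions driven by the same noise, and \citet{cheneldan} bound shifts of the mean by relative entropy under covariance bounds. Using noise to turn nearby points into close distributions is the idea behind one-shot coupling \citep{roberts} and privacy amplification by iteration \citep{feldman}. Our resampling step combines the Poisson form of Gumbel-max sampling \citep{maddison,li}, the threshold of priority sampling \citep{duffield}, and the recursion of divide-and-conquer sequential Monte Carlo \citep{lindsten}. The main new ingredient is the bridge lookahead, which converts Wasserstein stability into stability in total variation with almost no loss.

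\section{Setup}\label{sec:setup}

\paragraph{Samplers.}
A shared-seed sampler takes public parameters, an oracle for $P$ and a seed, and returns a point $X_P$. Probabilities involving $X_P$ and $X_Q$ refer to two runs with the same parameters and seed. The seed is an array of independent uniform variables with random access; \cref{rem:seed} shortens it. Real arithmetic, rounding, elementary functions and the Gaussian distribution function have unit cost.

\paragraph{Distances.}
Let $p,q$ be densities of $P,Q$ with respect to a common measure. Write $H(P,Q)=\|\sqrt p-\sqrt q\|_2$, so that $H^2\le2\TV$. Define the overlap and the Jaccard similarity by
\[
\ov_\lambda(P,Q)=\int\min(p,\lambda q),\qquad
\Jac(P,Q)=\sup_{\lambda>0}\frac{\int\min(p,\lambda q)}{\int\max(p,\lambda q)} .
\]
Taking $\lambda=1$ gives $\Jac\ge(1-\delta)/(1+\delta)$. For uniform distributions on $A$ and $A'$, taking $\lambda=\vol A'/\vol A$ gives $\Jac\ge\vol(A\cap A')/\vol(A\cup A')$. Exchanging $P$ and $Q$ replaces $\lambda$ by $1/\lambda$ in the ratio, so \emph{we assume $\lambda\in(0,1]$ throughout}. Applying the same map to both distributions cannot decrease $\ov_\lambda$ or increase $H$.

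When the distributions are short explicit lists, Gumbel-max sampling solves the problem.

\begin{lemma}[Gumbel-max; see \citealp{moulton,daliri}]\label{lem:race}
Let $E_x$ be independent standard exponential variables indexed by a finite set, and let $X_p=\arg\max_xp(x)/E_x$. Then $X_p\sim p$, and
\[
\Pr(X_p=X_q)\ge F_\lambda(\ov_\lambda(p,q)),\qquad F_\lambda(v):=\frac{v}{1+\lambda-v}.
\]
On $[0,\lambda]$ the function $F_\lambda$ is increasing, convex and $2$-Lipschitz.
\end{lemma}

\begin{proof}
Among independent exponential clocks, each rings first with probability proportional to its rate, so $X_p\sim p$. Put $u=\min(p,\lambda q)$ and $v=\max(p,\lambda q)$. A point $x$ wins both races if $E_x/u(x)<E_y/v(y)$ for all $y\ne x$, which has probability at least $u(x)/\sum_yv(y)$. Sum over $x$ and use $\sum v=1+\lambda-\sum u$. The last claim follows from $F_\lambda'(v)=(1+\lambda)/(1+\lambda-v)^2$.
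\end{proof}

\paragraph{Tilts and envelopes.}
Let $P$ be supported in the ball $B(0,R)\subset\R^d$. Its Gaussian tilts and their means are
\[
P_{t,y}(dx)\ \propto\ e^{\langle y,x\rangle-t|x|^2/2}P(dx),\qquad m^P_t(y)=\int x\,P_{t,y}(dx).
\]
Differentiation gives $\nabla_ym^P_t(y)=\Cov(P_{t,y})\preceq R^2I$ and $|\partial_tm^P_t(y)|\le R^3$.

\begin{definition}[Envelope class]\label{def:class}
For $L\ge1$ and $0<a\le T$, the class $\cC(R,L,a,T)$ consists of the distributions on $B(0,R)$ such that
\[
\Cov(P_{t,y})\preceq\kappa(t)I,\qquad\kappa(t):=\frac{L}{t+a},\qquad\text{for all }t\in[0,3T],\ y\in\R^d .
\]
\end{definition}

\begin{definition}[Mean oracle]\label{def:oracle}
Given $(t,y)$ and $\xi>0$, a mean oracle for $P$ returns a random $\hat m\in B(0,R)$ with $\E|\hat m-m^P_t(y)|\le\xi$, in time polynomial in $d$, $R$, $t$, $|y|$, $1/\xi$ and the size of the input describing $P$.
\end{definition}

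\Cref{tab:classes} lists three families that fit these definitions. They are verified in \cref{sec:sampler}.

\begin{table}[t]
\centering
\caption{Envelope parameters and the source of the mean oracle.}
\label{tab:classes}
\small
\begin{tabular}{lccl}
\toprule
family & $L$ & $a$ & mean oracle\\
\midrule
log-concave densities & $2$ & $R^{-2}$ & a log-concave sampler\\
matroid bases, determinantal processes & $4T$ & $T$ & basis exchange, linear algebra\\
scores with $\nabla^2\log p_\sigma\preceq c\sigma^{-2}I$ & $2(1+c)$ & $R^{-2}$ & the score function\\
\bottomrule
\end{tabular}
\end{table}

\section{Reduction to a Gaussian chain}\label{sec:reduction}

The observation process of $P$ is $Y(t)=tX+W(t)$, where $X\sim P$ and $W$ is an independent Brownian motion. The point $Y(T)/T$ has law $P*\cN(0,I/T)$, and we aim to sample it. An Euler scheme would do so with Gaussian steps, but its usual analysis needs polynomially many, which is too many for \cref{sec:chain}. This section constructs long Gaussian steps with no discretization error.

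\subsection{Bridge lookahead}

We use the following standard facts.

\begin{lemma}[Observation process; see \citealp{elalaoui}]\label{lem:obs}
Let $P$ and $M$ be supported in $B(0,R)$, with observation processes $Y$ and $Y^M$.
\begin{enumerate}[label=(\roman*)]
\item Given $Y$ on $[0,t]$, the law of $X$ is $P_{t,Y(t)}$. The process $Y$ has the law of the unique strong solution of $dY=m^P_t(Y)\,dt+dB$, $Y(0)=0$, where $B$ is a Brownian motion.
\item Let $s<t<u$ and $\theta=(t-s)/(u-s)$. Given $Y$ on $[0,s]$ and $Y(u)$, the law of $Y(t)$ is $\cN\big((1-\theta)Y(s)+\theta Y(u),\,(1-\theta)(t-s)I\big)$.
\item With $\iota(u)=\frac12\E|m^M_u(Y^M(u))-m^P_u(Y^M(u))|^2$,
\[
\KL(M\|P)=\int_0^t\iota(u)\,du+\E\KL\big(M_{t,Y^M(t)}\,\|\,P_{t,Y^M(t)}\big).
\]
\end{enumerate}
\end{lemma}

Part (i) is Bayes' rule and the innovations theorem. Part (ii) holds because a Brownian bridge does not depend on a constant drift. Part (iii) is the chain rule for the pair formed by $X$ and the path on $[0,t]$, together with Girsanov's formula for bounded drifts.

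Fix an integer $k\ge8$, the lookahead, and set
\begin{equation}\label{eq:grid}
n=\lceil k^2L\log(1+T/a)\rceil,\qquad r=(1+T/a)^{1/n},\qquad t_j=a(r^j-1).
\end{equation}
Then $t_0=0$, $t_n=T$, $t_{n+k}\le3T$, and for every $j$
\begin{equation}\label{eq:window}
\int_{t_j}^{t_{j+k}}\kappa(t)\,dt=kL\log r\le\frac1k,\qquad
\theta:=\frac{t_{j+1}-t_j}{t_{j+k}-t_j}=\frac{r-1}{r^k-1}\le\frac1k .
\end{equation}
Let $\omega=(B^0,\dots,B^{n-1})$ be independent Brownian motions. Define $\Phi^P_j(y)$ as the value at time $t_{j+k}$ of the solution of
\begin{equation}\label{eq:sde}
dZ=m^P_t(Z)\,dt+dB^j,\qquad Z(t_j)=y .
\end{equation}
The \emph{lookahead chain} starts at $Y_0=0$ and moves by
\begin{equation}\label{eq:chain}
Y_{j+1}\sim\cN\big((1-\theta)Y_j+\theta\,\Phi^P_j(Y_j),\ \sigma_j^2I\big),\qquad\sigma_j^2=(1-\theta)(t_{j+1}-t_j).
\end{equation}
It advances $k$ grid steps on the noise $B^j$ and then takes back $k-1$ of them along a bridge. Let $P^\omega$ be the law of $(Y_1,\dots,Y_n)$ given $\omega$. For the analysis only, we also draw $X\sim P_{T,Y_n}$ and write $\tilde P$ for the joint law of $(\omega,Y_1,\dots,Y_n,X)$.

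\begin{lemma}[Lookahead]\label{lem:lookahead}
For any $P$ on $B(0,R)$, under $\tilde P$ the vector $(Y_j)_j$ has the law of $(Y(t_j))_j$, and $X\sim P$. If $P\in\cC(R,L,a,T)$, then for every $M$ on $B(0,R)$,
\[
\KL(\tilde M\|\tilde P)\le(1+6/k)\,\KL(M\|P).
\]
\end{lemma}

The proof is in \cref{app:proofs}, and the constant has a simple explanation. A difference in drift at time $t$ is seen by $k$ overlapping windows, and the bridge passes on about a share $1/k$ of its relative entropy in each. The envelope keeps the difference from growing within a window. Only $P$ has to satisfy the envelope, which leaves us free to choose $M$.

\subsection{The overlap is preserved}

Both parties will use the same $\omega$, so what matters is the overlap of $P^\omega$ and $Q^\omega$. By the chain rule, the excess in \cref{lem:lookahead} measures how much the law of $(\omega,Y)$ given $X$ depends on the target.

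\begin{proposition}[Overlap of lookahead chains]\label{prop:overlap}
For $P,Q\in\cC(R,L,a,T)$,
\[
\E\ov_\lambda(P^\omega,Q^\omega)\ge\ov_\lambda(P,Q)-\sqrt{6/k}\,H(P,Q),\qquad
\E H^2(P^\omega,Q^\omega)\le2H^2(P,Q).
\]
\end{proposition}

\begin{proof}
Put $\gamma=6/k$ and $b=\int\sqrt{pq}=1-H^2(P,Q)/2$. Both claims are trivial if $b=0$. Otherwise let $M$ have density $\sqrt{pq}/b$, so that
\begin{equation}\label{eq:geo}
\KL(M\|P)+\KL(M\|Q)=2\log(1/b).
\end{equation}
Write $\tilde P_x$ for the law of $(\omega,Y)$ given $X=x$ under $\tilde P$. The chain rule and \cref{lem:lookahead} give $\int\KL(\tilde M_x\|\tilde P_x)\,M(dx)\le\gamma\KL(M\|P)$, and likewise for $Q$. By the triangle inequality, Pinsker's inequality, Jensen's inequality and \eqref{eq:geo},
\[
\int\TV(\tilde P_x,\tilde Q_x)\,M(dx)\le\sqrt{2\gamma\log(1/b)} .
\]
Since $\min(p,\lambda q)\le\sqrt{pq}$,
\[
\ov_\lambda(\tilde P,\tilde Q)\ge\int\min(p,\lambda q)\big(1-\TV(\tilde P_x,\tilde Q_x)\big)\ge\ov_\lambda(P,Q)-b\sqrt{2\gamma\log(1/b)} .
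\]
Here $2b^2\log(1/b)\le2(1-b)=H^2(P,Q)$. Dropping $X$ cannot decrease the overlap. Because $\omega$ has the same law on both sides, what remains is $\E\ov_\lambda(P^\omega,Q^\omega)$. This proves the first claim.

For the second, Jensen's inequality under $\tilde M$ gives
\[
\int\sqrt{d\tilde P\,d\tilde Q}\ \ge\ \exp\Big\{-\tfrac12\KL(\tilde M\|\tilde P)-\tfrac12\KL(\tilde M\|\tilde Q)\Big\}\ \ge\ b^{1+\gamma}\ \ge\ b^2 .
\]
Hence $\E H^2(P^\omega,Q^\omega)\le H^2(\tilde P,\tilde Q)\le2(1-b^2)\le4(1-b)$.
\end{proof}

\section{Short lists for short chains}\label{sec:chain}

After rounding to a finite grid $G\subset\R$, a chain such as \eqref{eq:chain} becomes a law on $(G^d)^n$. Call such a law \emph{block-product} if it has full support and, given the earlier blocks, the $d$ coordinates of the next block are independent. A transition query takes the earlier blocks and returns these $d$ marginals. We replace a block-product law by a random short list, to which \cref{lem:race} can be applied.

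\subsection{Smooth thinning}

Fix $K\ge2$ and $N=\lceil e^{4K}\rceil$. Define $\varphi(\ell)=e^\ell g(\ell)^2$, where
\[
g(\ell)=\begin{cases}0,&\ell\le0,\\ \min(\ell,2K-\ell),&0\le\ell\le2K-1,\\ e^{-(\ell-2K+1)/2},&\ell\ge2K-1.\end{cases}
\]
Give each point $x$ of a finite set an independent unit-rate Poisson process $E_{x,1}<E_{x,2}<\cdots$. For a distribution $p$ on the set, sort the times $E_{x,i}/p(x)$ as $\tau_1\le\tau_2\le\cdots$, and let $x_i$ be the point to which $\tau_i$ belongs. Set
\[
\ell_i=\log\frac{\tau_{N+1}}{\tau_i},\qquad w_i=\frac{\varphi(\ell_i)}{\sum_{l\le N}\varphi(\ell_l)},\qquad \Thin p=\sum_{i\le N}w_i\,\delta_{x_i}.
\]
If the denominator vanishes, a null event for fixed $p$, set $\Thin p=\delta_{x_1}$. The $\tau_i$ form a unit-rate Poisson process, and the $x_i$ are independent draws from $p$, independent of the times. Hence $\E\Thin p=p$. Unlike in ordinary resampling, a point enters and leaves the list with weight zero.

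For a path $(p_s)_{s\in[0,1]}$ of distributions, write $\cI(p_s)=\sum_{x:p_s(x)>0}\dot p_s(x)^2/p_s(x)$ for its Fisher information. Call the path \emph{regular} if it is Lipschitz and $\int_0^1\cI(p_s)\,ds<\infty$.

\begin{lemma}[Thinning]\label{lem:thin}
There is an absolute constant $C_0$ such that, for every regular path $p_s$, the path $\Thin p_s$ is almost surely regular and, for almost every $s$,
\[
\E\,\cI(\Thin p_s)\le(1+C_0/K^2)\,\cI(p_s).
\]
\end{lemma}

\subsection{The recursion}

Arrange the $nd$ coordinates as the leaves of a binary tree, balanced first over the blocks and then within each block. It has at most $\Lambda=\lceil\log_2n\rceil+\lceil\log_2d\rceil+1$ levels. Each node is an interval $J$ of coordinates and has its own independent thinning map $\Thin_J$ on $G^J$.

Let $P$ be any law on $(G^d)^n$ with full support, and let $u$ assign values to the coordinates before $J$. At a leaf, let $h_{J,u}$ be $\Thin_J$ applied to the conditional law of that coordinate given $u$. At a node with left child $J'$ and right child $J''$, let
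\begin{equation}\label{eq:rec}
h_{J,u}=\Thin_J\big[(x',x'')\mapsto h_{J',u}(x')\,h_{J'',ux'}(x'')\big].
\end{equation}
The same map $\Thin_J$ is used for every $u$. Write $h^P$ for the list at the root, and let
\[
\Psi(n,d,\varepsilon)=\exp\big\{C\varepsilon^{-1}\log(2n)\sqrt{\log(2nd)}\big\}
\]
for a sufficiently large absolute constant $C$.

\begin{proposition}[Short lists]\label{prop:list}
Let $\varepsilon\in(0,1]$ and $K=C_1\sqrt\Lambda/\varepsilon$, with $C_1$ a large absolute constant. For all $P,Q$ with full support, $\E h^P=P$ and
\[
\E\ov_\lambda(h^P,h^Q)\ge\ov_\lambda(P,Q)-\tfrac\varepsilon8H(P,Q).
\]
If $P$ is block-product, $h^P$ can be computed with at most $\Psi(n,d,\varepsilon)$ transition queries and $\Psi(n,d,\varepsilon)\operatorname{poly}(n,d,|G|)$ further operations.
\end{proposition}

For $n$ polynomial in $d$, the factor $\Psi$ is superpolynomial. For $n$ polylogarithmic in $d$ and fixed $\varepsilon$, it is $d^{o(1)}$. This is why the reduction of \cref{sec:reduction} is needed.

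\section{The sampler}\label{sec:sampler}

\subsection{The envelope class}

It remains to make the lookahead chain finite. For a grid $G$, let $[P^\omega]$ be the image of $P^\omega$ when every coordinate is rounded to the nearest point of $G$. In this subsection, ``polynomial'' refers to $d,n,R,T,1/a$, the inverse of the accuracy parameter, and the size of the input.

\begin{lemma}[Discretization]\label{lem:disc}
For $\alpha\in(0,1)$ there is a public grid $G=\zeta\mathbb Z\cap[-D,D]$ of polynomial size with the following property. For $P\in\cC(R,L,a,T)$ with a mean oracle, there is a block-product law $\hat P$ on $(G^d)^n$, determined by $\omega$ and the oracle's coins, such that $\E\TV(\hat P,[P^\omega])\le\alpha$. The largest cost of a transition query to $\hat P$ has polynomial expectation. If $\hat Y_n$ is the last block of a draw from $\E\hat P$ and $U$ is independent and uniform on $[-\frac12,\frac12]^d$, then the law of $(\hat Y_n+\zeta U)/T$ is within $3\alpha$ of $P*\cN(0,I/T)$ in total variation.
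\end{lemma}

Given $\varepsilon,\eta\in(0,1]$, take $k=\lceil96/\varepsilon^2\rceil$, $n$ as in \eqref{eq:grid}, and $\alpha=\eta^2/36$. The sampler has four steps, each of which uses its own part of the seed.
\begin{enumerate}
\item Fix $\omega$ and the oracle's coins. These define $\hat P$.
\item Compute the list $h^{\hat P}$ by \eqref{eq:rec}.
\item Draw a path from the list by \cref{lem:race}, and let $\hat Y_n$ be its last block.
\item Draw $U$ and return $X_P=(\hat Y_n+\zeta U)/T$.
\end{enumerate}

\begin{theorem}[Correlated sampling under an envelope]\label{thm:general}
For all $P,Q\in\cC(R,L,a,T)$ with mean oracles, the law of $X_P$ is within $\eta$ of $P*\cN(0,I/T)$ in total variation, and
\[
\Pr(X_P=X_Q)\ \ge\ \Jac(P,Q)-\varepsilon H(P,Q)-\eta .
\]
The expected running time is $\Psi(n,d,\varepsilon)$ times a polynomial, where $n=O(\varepsilon^{-4}L\log(1+T/a))$.
\end{theorem}

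\begin{proof}
Given $\hat P$, the path in step 3 has law $\hat P$, by \cref{lem:race,prop:list}. The accuracy and the running time then follow from \cref{lem:disc,prop:list}.

Write $H=H(P,Q)$. Replacing either argument of $\ov_\lambda$ changes it by at most the total variation distance of the replacement, and $H^2\le2\TV$ for any pair. So \cref{prop:overlap,lem:disc} give
\[
\E\ov_\lambda(\hat P,\hat Q)\ge\ov_\lambda(P,Q)-\tfrac\varepsilon4H-2\alpha,\qquad
\E H(\hat P,\hat Q)\le\sqrt2\,H+2\sqrt{2\alpha}.
\]
Applying \cref{prop:list} conditionally on $(\hat P,\hat Q)$,
\[
\E\ov_\lambda(h^{\hat P},h^{\hat Q})\ge\ov_\lambda(P,Q)-\tfrac\varepsilon2H-3\sqrt\alpha .
\]
Equal paths give equal outputs. By \cref{lem:race} and Jensen's inequality,
\[
\Pr(X_P=X_Q)\ge F_\lambda(\ov_\lambda(P,Q))-\varepsilon H-6\sqrt\alpha .
\]
Take the supremum over $\lambda\in(0,1]$ and over both orders of $P$ and $Q$.
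\end{proof}

\subsection{Log-concave distributions}

\begin{definition}[Log-concave inputs]\label{def:lc}
For $R\ge2$, the class $\LC(d,R)$ consists of the densities proportional to $e^{-f}$, where $f:\R^d\to\R\cup\{\infty\}$ is convex, $f=\infty$ outside $B(0,R)$, and $f\le\inf f+R<\infty$ on some unit ball $B(x_0,1)$. The input is $x_0$ and an oracle that evaluates $f$. We call $R$ the aspect ratio.
\end{definition}

The unit radius only fixes a common scale, and the two parties may have different centres $x_0$. No smoothness or strong convexity is assumed. We use two classical results. Any member of $\LC(d,R)$ can be sampled within total variation $\xi$ in time polynomial in $d$, $R$ and $1/\xi$ \citep{lovasz}. A density proportional to $e^{-f(x)-t|x|^2/2}$ with $f$ convex has covariance at most $I/t$ \citep{brascamp}.

\begin{theorem}[Log-concave correlated sampling]\label{thm:lc}
Let $\eta\in(0,\frac14]$ and $\nu=dR/\eta$. There is a shared-seed sampler with expected running time polynomial in $\nu$ such that, for all $P,Q\in\LC(d,R)$, the law of $X_P$ is within $\eta$ of $P$ in total variation and
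\begin{equation}\label{eq:main}
\Pr(X_P=X_Q)\ \ge\ \Jac(P,Q)-\frac{H(P,Q)}{(\log\nu)^{1/3}}-\eta .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Envelope.} Every tilt has covariance at most $\min(R^2,1/t)I\preceq2(t+R^{-2})^{-1}I$. So $P\in\cC(R,2,R^{-2},T)$ for every $T\ge1$.

\emph{Mean oracle.} The tilt $P_{t,y}$ lies in $\LC(d,R+2R|y|+tR^2)$ with the same centre. Draw $\lceil4R^2/\xi^2\rceil$ independent samples with total variation error $\xi/(4R)$, project them onto $B(0,R)$, and average. The bias and the expected deviation from the mean are each at most $\xi/2$.

\emph{Smoothing.} Let $X\sim P$, let $v\in\R^d$ have length $c\in(0,1)$, and put $X'=(1-c)X+cx_0$. For $|w|\le c$, convexity gives $f((1-c)x+cx_0+w)\le f(x)+cR$. The density of $X'+w$ is therefore at most $(1-c)^{-d}e^{cR}$ times that of $X$, so
\[
\TV(X'+w,X)\le1-(1-c)^de^{-cR}\le c(d+R).
\]
Using $w=0$ and $w=v$ gives $\TV(X+v,X)\le2(d+R)|v|$, which is trivial for $|v|\ge1$. Averaging over $v\sim\cN(0,I/T)$ shows that $P*\cN(0,I/T)$ is within $\eta/2$ of $P$ when $T=16d(d+R)^2/\eta^2$.

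Apply \cref{thm:general} with this $T$, accuracy $\eta/2$ and $\varepsilon=(\log\nu)^{-1/3}$. Then $n=O((\log\nu)^{7/3})$ and $\log\Psi=O((\log\nu)^{5/6}\log\log\nu)=o(\log\nu)$.
\end{proof}

This proves \eqref{eq:headline}. For convex bodies $A,A'\subset B(0,R)$, each given by a membership oracle and an inscribed unit ball, take $\eta=1/(4d)$. The outputs then agree with probability at least
\[
\frac{\vol(A\cap A')}{\vol(A\cup A')}-o(1),
\]
which is the collision probability of MinHash up to $o(1)$.

\subsection{Replicable learners and other models}\label{sec:consequences}

A learner is $\rho$-replicable if two runs with the same seed, on independent samples $S,S'$ from any one distribution, give different outputs with probability at most $\rho$ \citep{impagliazzo}. \citet{kalavasis} show that a learner whose output laws satisfy $\E\TV(P_S,P_{S'})\le\rho$ has a $2\rho/(1+\rho)$-replicable implementation, without a polynomial bound on its running time.

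\begin{corollary}[Replicable learners]\label{cor:rep}
Suppose a learner maps each sample $S$ to some $P_S\in\LC(d,R)$, whose potential and centre are computable in polynomial time, and that $\E\TV(P_S,P_{S'})\le\rho$ for every data distribution. With $\eta,\nu$ as in \cref{thm:lc}, it has an implementation with expected time polynomial in $\nu$ and the size of $S$, and output law within $\eta$ of $P_S$, that is $\rho'$-replicable for
\[
\rho'=\frac{2\rho}{1+\rho}+\frac{\sqrt{2\rho}}{(\log\nu)^{1/3}}+\eta .
\]
\end{corollary}

\begin{proof}
The disagreement bound in \eqref{eq:headline} is increasing and concave in $\delta$. Average it over $S,S'$.
\end{proof}

Gibbs posteriors and exponential mechanisms for convex losses on a convex body have log-concave output laws. The corollary preserves those laws up to $\eta$, and with them the learner's accuracy guarantees.

\begin{corollary}[Distributions on the cube]\label{cor:cube}
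Fix $c\ge1$. Consider distributions on $\{0,1\}^d$ that have mean oracles and satisfy $\Cov(P_{0,y})\preceq cI$ for all $y$. For this class the conclusions of \cref{thm:lc} hold with $\nu=d/\eta$, in expected time polynomial in $\nu$ and the size of the input. With $c=1$ the class contains determinantal processes $P(S)\propto\det\Sigma_S$ with $\Sigma\succeq0$, and weighted bases $P(S)\propto\prod_{i\in S}w_i$ of a matroid given by an independence oracle.
\end{corollary}

\begin{proof}
On the cube $|x|^2=\langle\mathbf 1,x\rangle$, so $P_{t,y}=P_{0,y-t\mathbf 1/2}$ and $P\in\cC(\sqrt d,4cT,T,T)$ for $T=8\log(4d/\eta)$. Rounding a draw from $P*\cN(0,I/T)$ to the cube removes the noise except with probability $2de^{-T/8}=\eta/2$. Apply \cref{thm:general} with accuracy $\eta/2$ and $\varepsilon=(\log\nu)^{-1/3}$, and round the output. Again $n=O((\log\nu)^{7/3})$.

Both families are closed under tilting. A determinantal process has marginal kernel $\mathsf K=\Sigma(I+\Sigma)^{-1}$, mean $m=(\mathsf K_{ii})_i$ and covariance $\diag(m)-\mathsf K\circ\mathsf K\preceq I$. For matroid bases, the polynomial $z\mapsto\E\prod_{i\in S}z_i$ is log-concave on the positive orthant \citep{aov}. The Hessian of its logarithm at $\mathbf 1$ is $\Cov(P)-\diag(m)$, so $\Cov(P)\preceq I$. Weighted bases can be sampled within total variation $\xi$ in time polynomial in $d$, $\max_i|\log w_i|$ and $\log(1/\xi)$ \citep{alov}, and averaging samples gives the mean oracle.
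\end{proof}

\begin{remark}[Diffusion models]\label{rem:diffusion}
Let $P$ be supported in $B(0,R)$, let $p_\sigma$ be the density of $P*\cN(0,\sigma^2I)$, and put $t=\sigma^{-2}$. Then $\nabla\log p_\sigma(z)=t(m^P_t(tz)-z)$ and $\nabla^2\log p_\sigma(z)=t^2\Cov(P_{t,tz})-tI$. An exact score function is therefore a mean oracle. If $\nabla^2\log p_\sigma\preceq c\sigma^{-2}I$ for some $c\ge0$ and all $\sigma^2\ge1/(3T)$, where $T\ge R^{-2}$, then $P\in\cC(R,2(1+c),R^{-2},T)$ and \cref{thm:general} applies.
\end{remark}

\subsection{A negative result}

Convexity might conceivably allow more agreement than is possible for arbitrary distributions. It does not. The proof adapts the random-subset argument of \citet{bavarian} to boxes.

\begin{proposition}[Optimality for boxes]\label{prop:lower}
Fix $\delta\in(0,1)$. Take any shared-seed sampler, efficient or not, whose output is within $\eta$ of uniform on every axis-parallel box in $[0,1]^d$ with sides at least $\frac12$. There are two such boxes whose uniform distributions satisfy $\TV(P,Q)\le\delta$ and
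\[
\Pr(X_P=X_Q)\le\frac{1-\delta}{1+\delta}+2\eta+o(1)\qquad(d\to\infty).
\]
\end{proposition}

After scaling by $4$ these distributions lie in $\LC(d,4\sqrt d)$, so the leading term of \eqref{eq:headline} is sharp for our class.

\section{Discussion}\label{sec:discussion}

For log-concave distributions, the optimal agreement probability can be approached in polynomial time. The proof separates two tasks. The lookahead chain deals with dependence between coordinates and is the only step that needs the envelope. The recursion deals with the dimension of each Gaussian step and needs only that there are few steps.

\paragraph{What the envelope measures.}
The length of the chain is proportional to $\int_0^T\kappa(t)\,dt$, which bounds the logarithm of the factor by which two localization paths with the same noise can separate. For fixed $\varepsilon$ the factor $\Psi$ remains polynomial as long as this integral is at most $\exp(O(\sqrt{\log d}))$. Log-concave distributions of polynomial aspect ratio need only $O(\log d)$ at inverse-polynomial accuracy.

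\paragraph{Limitations.}
The loss $\varepsilon H$ is additive. It is small relative to the optimal disagreement when $H$ is comparable to $\delta$, but for nearly identical convex bodies $H$ is of order $\sqrt\delta$, and we have not proved a disagreement bound of $O(\delta)$ in that regime. The running time is exponential in $1/\varepsilon$, up to logarithmic factors in the exponent, which is why the loss in \eqref{eq:main} vanishes slowly. The dependence on $R$ is polynomial, whereas ordinary sampling can be done in time polynomial in $\log R$. We count real operations and have made no attempt to optimize the polynomial.

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Proof of \cref{lem:lookahead}.}
\emph{Marginals.} The noise $B^j$ is independent of $Y_0,\dots,Y_j$. By \cref{lem:obs}(i), $y\mapsto\Phi^P_j(y)$ realizes the transition of the observation process from $t_j$ to $t_{j+k}$. By \cref{lem:obs}(ii), following it with the Gaussian step \eqref{eq:chain} realizes the transition from $t_j$ to $t_{j+1}$. So $(Y_j)_j$ has the law of $(Y(t_j))_j$. Since $X$ is drawn from the posterior given $Y_n$, it has law $P$.

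\emph{One step.} Assume $\Delta:=\KL(M\|P)<\infty$, and let $\iota$ be as in \cref{lem:obs}(iii). The law of $\omega$ is the same under $\tilde M$ and $\tilde P$. The chain rule and \cref{lem:obs}(iii) give
\begin{equation}\label{eq:klchain}
\KL(\tilde M\|\tilde P)=\sum_{j<n}\frac{\theta^2}{2\sigma_j^2}\,\E_{\tilde M}\big|\Phi^M_j(Y_j)-\Phi^P_j(Y_j)\big|^2+\Big(\Delta-\int_0^T\iota\Big),
\end{equation}
where the last term comes from $X$ and is nonnegative. Let $Z^M$ and $Z^P$ solve \eqref{eq:sde} for $M$ and $P$, from the same point $Y_j$ and with the same noise. The noise cancels in their difference, and $m^P_t$ is $\kappa(t)$-Lipschitz, so
\[
|Z^M(t)-Z^P(t)|\le\int_{t_j}^t\Big(\big|m^M_u(Z^M(u))-m^P_u(Z^M(u))\big|+\kappa(u)\,|Z^M(u)-Z^P(u)|\Big)du .
\]
Under $\tilde M$, the point $Z^M(u)$ has the law of $Y^M(u)$. Gr\"onwall's inequality, \eqref{eq:window} and the Cauchy--Schwarz inequality give
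\[
\tfrac12\E_{\tilde M}\big|\Phi^M_j(Y_j)-\Phi^P_j(Y_j)\big|^2\le e^{2/k}(t_{j+k}-t_j)\int_{t_j}^{t_{j+k}}\iota .
\]

\emph{Summing.} We have $\theta^2(t_{j+k}-t_j)/\sigma_j^2=\theta/(1-\theta)\le1/(k-1)$, and almost every time lies in at most $k$ windows. With $\Gamma=e^{2/k}k/(k-1)\ge1$, the sum in \eqref{eq:klchain} is at most $\Gamma\int_0^{t_{n+k}}\iota$. Hence
\[
\KL(\tilde M\|\tilde P)\le\Gamma\Big(\Delta+\int_T^{t_{n+k}}\iota\Big).
\]

\emph{The last window.} The Hessian of the log-Laplace transform of $P_{t,y}$ at $v$ is $\Cov(P_{t,y+v})\preceq\kappa(t)I$. The variational formula for relative entropy therefore gives, for every $v$,
\[
\langle v,m^M_t(y)-m^P_t(y)\rangle\le\KL(M_{t,y}\|P_{t,y})+\kappa(t)|v|^2/2 .
\]
Optimizing over $v$ yields $\frac12|m^M_t(y)-m^P_t(y)|^2\le\kappa(t)\KL(M_{t,y}\|P_{t,y})$, the entropic stability inequality of \citet{cheneldan}. Averaging over $y=Y^M(t)$ and using \cref{lem:obs}(iii) gives $\iota(t)\le\kappa(t)\Delta$. By \eqref{eq:window}, $\int_T^{t_{n+k}}\iota\le\Delta/k$. Thus
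\[
\KL(\tilde M\|\tilde P)\le\frac{k+1}{k-1}\,e^{2/k}\Delta\le(1+6/k)\Delta .
\]
The last inequality holds at $1/k=0$ and $1/k=1/8$, and between them by convexity in $1/k$. \qed

\paragraph{An identity for unbiased paths.}
The next two proofs use the following fact. Let $p_s$ be a regular path and $h_s$ a random Lipschitz path with $\E h_s=p_s$ and $\E\int_0^1\|\dot h_s\|_1ds<\infty$. Define
\[
\mathcal R(h_s,p_s)=\sum_{x:h_s(x)>0}h_s(x)\Big(\frac{\dot h_s(x)}{h_s(x)}-\frac{\dot p_s(x)}{p_s(x)}\Big)^2 .
\]
By Fubini's theorem, $\E\dot h_s=\dot p_s$ for almost every $s$. A nonnegative function has derivative zero at any interior zero where it is differentiable. Expanding the square therefore gives, for almost every $s$,
\begin{equation}\label{eq:pyth}
\E\,\cI(h_s)=\cI(p_s)+\E\,\mathcal R(h_s,p_s).
\end{equation}

\paragraph{Proof of \cref{lem:thin}.}
Write $h_s=\Thin p_s$ and $Z=\sum_{i\le N}\varphi(\ell_i)$.

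\emph{Lipschitz continuity.} Fix the Poisson processes. The values $V_{x,i}=p(x)/E_{x,i}$ for $i\le N+1$ are linear in $p$. Their $(N+1)$st largest, $v=1/\tau_{N+1}$, is Lipschitz in $p$ and bounded away from zero on the simplex. The unnormalized mass of $x$ is $\sum_{i\le N+1}\varphi(\log(V_{x,i}/v))$, and $u\mapsto\varphi(\log u)$ is Lipschitz on $[0,\infty)$. So $h_s$ is Lipschitz unless $Z=0$ for some $s$. That would force $\tau_1=\tau_2=\tau_3$, and hence
\[
(E_{x,1},E_{x',1},E_{x'',1})=c\,\big(p_s(x),p_s(x'),p_s(x'')\big)
\]
for three distinct points and some $c>0$. As $(c,s)$ varies, the right side traces a locally Lipschitz image of a planar set, which has measure zero in $\R^3$. The exception therefore has probability zero.

\emph{The derivative.} Fix $s\in(0,1)$ at which $p_s$ is differentiable. Almost surely the first $N+2$ times are distinct and no $\ell_i$ with $i\le N$ is a corner of $g$. The scores $S_i=\dot p_s(x_i)/p_s(x_i)$ are independent, have mean $0$ and variance $\cI(p_s)$, and are independent of the $\ell_i$. We have $\dot\ell_i=S_i-S_{N+1}$ and $\varphi'/\varphi=1+\psi$, where $\psi=2g'/g$. Put $c_i=\psi(\ell_i)(S_i-S_{N+1})$, and let a bar denote the average over $i\le N$ with weights $w_i$. Then
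\[
\frac{\dot w_i}{w_i}-S_i=-\bar S+(c_i-\bar c),\qquad
\sum_iw_i\Big(\frac{\dot w_i}{w_i}-S_i\Big)^2\le\bar S^2+\sum_iw_ic_i^2 .
\]
By Jensen's inequality, merging indices with equal $x_i$ cannot increase the sum of squares. Taking expectations,
\begin{equation}\label{eq:Xi}
\E\,\mathcal R(h_s,p_s)\le\cI(p_s)\,\E\,\Xi,\qquad\Xi:=\sum_iw_i^2+2\sum_iw_i\psi(\ell_i)^2 .
\end{equation}

\emph{The constant.} Given $\tau_{N+1}$, the earlier times are ordered uniform variables. Since $\Xi$ is symmetric, we may take the $\ell_i$ to be independent standard exponentials. Let $\chi=\varphi\psi^2=4e^\ell g'^2$. Then
\[
\varphi\le e^{2K},\qquad\E\varphi(\ell_1)=\int g^2\ge K^3/3,\qquad\E\chi(\ell_1)=4\int g'^2\le8K .
\]
By Chebyshev's inequality, the event $\mathcal E=\{Z\ge N\E\varphi(\ell_1)/2\}$ fails with probability at most $4e^{2K}/(N\E\varphi(\ell_1))\le2e^{-2K}$. On $\mathcal E$ we have $\Xi\le6\{e^{2K}+2\sum_i\chi(\ell_i)\}/(NK^3)$, and this bound has expectation at most $97/K^2$.

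For the complement, note that $\chi\le4\varphi$ on $[1,\infty)$ and $\chi\le4e$ on $(0,1)$, so $\Xi\le9+8eN/Z$ always. Also $\varphi(\ell_i)\ge U_i^2$, where $U_i=1-e^{-\ell_i}$ is uniform. By the inequality of arithmetic and geometric means, $\E(N/Z)^2\le(\E U_1^{-4/N})^N=(1-4/N)^{-N}\le e^5$. By Cauchy--Schwarz the complement contributes $O(e^{-K})$. Hence $\E\,\Xi\le C_0/K^2$.

Finally, $\E\|\dot h_s\|_1\le\|\dot p_s\|_1+\{\E\,\mathcal R(h_s,p_s)\}^{1/2}$, which is integrable by \eqref{eq:Xi}. So \eqref{eq:pyth} applies and gives the stated bound. Integrating it over $s$ shows that $h_s$ is almost surely regular. \qed

\paragraph{Proof of \cref{prop:list}.}
\emph{Information.} Let $P_s=(1-s)P+sQ$, and write $P_s^{J,u}$ for the conditional law of the coordinates in $J$ given $u$. By full support these are regular paths. Run \eqref{eq:rec} on $P_s$, and put $\beta=C_0/K^2$. We claim that if the subtree of $J$ has at most $l$ levels, then $h_{J,u}$ is almost surely a regular path and
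\[
\E h_{J,u}=P_s^{J,u}\ \text{ for all }s,\qquad\E\,\cI(h_{J,u})\le(1+\beta)^l\,\cI(P_s^{J,u})\ \text{ for almost all }s.
\]
At a leaf this is \cref{lem:thin}. At an internal node, the argument of $\Thin_J$ in \eqref{eq:rec} has Fisher information
\[
\cI(h_{J',u})+\sum_{x'}h_{J',u}(x')\,\cI(h_{J'',ux'}).
\]
For each fixed $x'$, the lists $h_{J',u}$ and $h_{J'',ux'}$ use disjoint sets of thinning maps and are independent. By induction the argument of $\Thin_J$ has mean $P_s^{J,u}$, and its expected information is at most
\[
(1+\beta)^{l-1}\Big(\cI(P_s^{J',u})+\sum_{x'}P_s^{J',u}(x')\,\cI(P_s^{J'',ux'})\Big)=(1+\beta)^{l-1}\cI(P_s^{J,u}).
\]
It is thus almost surely regular. Applying \cref{lem:thin} conditionally on it proves the claim. For the root list $h_s$, \eqref{eq:pyth} now gives $\E\,\mathcal R(h_s,P_s)\le\gamma\,\cI(P_s)$ with $\gamma=(1+\beta)^\Lambda-1$.

\emph{Overlap.} Let $z_s=h_s/P_s$, so that $\E z_s(x)=1$ for every $x$. Pointwise,
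\[
\min(h_0,\lambda h_1)\ge\min(P,\lambda Q)\min(z_0,z_1),\qquad\E\min(z_0,z_1)=1-\tfrac12\E|z_1-z_0| .
\]
Since $\min(P,\lambda Q)\le P_s$ and $P_s\dot z_s=\dot h_s-h_s\dot P_s/P_s$, the Cauchy--Schwarz inequality gives
\[
\ov_\lambda(P,Q)-\E\ov_\lambda(h_0,h_1)\le\frac12\int_0^1\E\sum_xP_s(x)|\dot z_s(x)|\,ds\le\frac12\int_0^1\sqrt{\gamma\,\cI(P_s)}\,ds .
\]
Another application gives $(\sqrt P+\sqrt Q)^2\le P_s/(s(1-s))$, so $\cI(P_s)\le H^2(P,Q)/(s(1-s))$. The loss is therefore at most $\frac\pi2\sqrt\gamma\,H(P,Q)$. As $\gamma\le\exp(C_0\varepsilon^2/C_1^2)-1$, this is at most $\frac\varepsilon8H(P,Q)$ for large $C_1$.

\emph{Cost.} The mixtures $P_s$ appear only in the analysis. Suppose $P$ is block-product. For a node inside a block, $h_{J,u}$ depends on $u$ only through the earlier blocks, because this holds at the leaves and $\Thin_J$ does not depend on $u$. A block thus needs one transition query and fewer than $2d$ thinnings. A node above the blocks makes one call to its left child and at most $N$ to its right child, so at most $(N+1)^{\lceil\log_2n\rceil}$ blocks are evaluated. Each thinning acts on at most $\max(N^2,|G|)$ points and reads $N+1$ arrivals for each. Since $\log N=O(\sqrt\Lambda/\varepsilon)$, the bounds follow. \qed

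\paragraph{Proof of \cref{lem:disc}.}
\emph{Construction.} Since $T\ge a$, we have $\sigma_j^2\ge a(r-1)/2\ge a/(3n)$. Choose an inverse-polynomial $\zeta\le1$ and a polynomial multiple $D$ of $\zeta$ with
\[
2n\sqrt d\,\zeta\sqrt{3n/a}\le\alpha/2,\qquad d\zeta/\sqrt T\le\alpha,\qquad D\ge2n(TR+\sqrt{dT})/\alpha .
\]
As $\E|Y_j|\le TR+\sqrt{dT}$, Markov's inequality gives $\Pr(\max_j|Y_j|>D)\le\alpha/2$.

Let $\hat\Phi_j(y)$ be the Euler approximation to \eqref{eq:sde} on a public time grid of mesh at most $\upsilon$, driven by $B^j$, with the drift supplied by the mean oracle at accuracy $\xi$. Each $j$ and each Euler step has its own independent coins, reused for all starting points $y$. Along the continuously interpolated Euler path, the drift used differs from the true drift at the current point by at most $R^2(R\upsilon+\sqrt{d\upsilon})+R^3\upsilon+\xi$ in expectation. By Gr\"onwall's inequality and \eqref{eq:window}, $\Phi^P_j$ is $2$-Lipschitz and, for each fixed $y$,
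\[
\E|\hat\Phi_j(y)-\Phi^P_j(y)|\le6T\big(2R^3\upsilon+R^2\sqrt{d\upsilon}+\xi\big)\le\zeta
\]
for inverse-polynomial $\upsilon$ and $\xi$. Let $\hat P$ be the law of the chain that starts at $\hat Y_0=0$, takes the step \eqref{eq:chain} with $\hat\Phi_j$ in place of $\Phi^P_j$, and rounds to $G^d$ after each step. It is block-product. Every point passed to the oracle has norm at most $D\sqrt d+3TR+2\max_j\sup_{t\le3T}|B^j(t)|$. Each fixed moment of this quantity is polynomial, which gives the cost bound.

\emph{Coupling.} Given $\omega$ and the coins, run the exact and the approximate chains together, coupling their Gaussian steps maximally. Suppose that $|Y_j|\le D$ and that $\hat Y_j$ is the rounding of $Y_j$. Then $|Y_j-\hat Y_j|\le\sqrt d\,\zeta/2$, and the two Gaussian means differ by at most $\sqrt d\,\zeta+|\hat\Phi_j(\hat Y_j)-\Phi^P_j(\hat Y_j)|$. The noise and coins of step $j$ are independent of the coupled past, so this has expectation at most $2\sqrt d\,\zeta$. The total variation distance between the Gaussians is at most the distance between their means divided by $\sigma_j$. Summing over $j$, the rounded paths differ with probability at most $\alpha/2+\alpha/2$. Hence $\E\TV(\hat P,[P^\omega])\le\alpha$.

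\emph{The output.} At a cost of $2\alpha$ in total variation, replace $\hat Y_n$ by the rounding of $Y(T)$ to $\zeta\mathbb Z^d$. Adding $\zeta U$ then replaces the density of $Y(T)$ by its average over each grid cell. In one dimension this moves a density $p$ by at most $\zeta\int|p'|$ in $L^1$. Given $X$, the coordinates of $Y(T)$ are independent Gaussians of variance $T$, so the further cost is at most $d\zeta/\sqrt T\le\alpha$. \qed

\begin{remark}[Length of the seed]\label{rem:seed}
The thinning maps and the final race index exponentially many uniform variables, but one run reads at most a deterministic number $n_0$ of them, bounded by $\Psi$ times a polynomial. Encode the indices as positive integers and replace entry $i$ by $\sum_{l=0}^{2n_0-1}i^lV_l\bmod1$, with the $V_l$ independent and uniform. A nonsingular integer matrix, here a Vandermonde matrix, preserves the uniform law on the torus. Any $2n_0$ entries are therefore independent, and the joint law of two runs is unchanged.
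\end{remark}

\paragraph{Proof of \cref{prop:lower}.}
Fix $1-\delta<p<p'<1$ and put $c=\sqrt{\log(1/p)/d}$. Let $S,S'\subset\{1,\dots,d\}$ be independent, each containing every index independently with probability $c$. Define the box $A_S=\{x\in[0,1]^d:x_i\ge c\text{ for all }i\in S\}$, and let $X_S$ be the sampler's output on it. As $d\to\infty$, $\vol A_S\to p$ and $\vol(A_S\cap A_{S'})\to p^2$ in probability. The distance between the two uniform distributions therefore tends to $1-p<\delta$ in probability.

For fixed $x$ in the cube, $\Pr_S(x\in A_S)=(1-c)^{\#\{i:x_i<c\}}$. Call $x$ typical if this is at most $p'$. By the law of large numbers the typical points have volume $1-o(1)$. Hence $X_S$ is a typical point of $A_S$ with probability at least $1-\eta-o(1)$.

Fix the seed. List the positive values of $\Pr_S(X_S=x,\ x\in A_S)$ over typical $x$ as $a_1\ge a_2\ge\cdots$. The events $\{x\notin A_S\}$ are increasing in $S$, so they are positively correlated \citep{harris}. Any $l$ typical points thus all lie outside $A_S$ with probability at least $(1-p')^l$, which gives
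\[
a_1+\dots+a_l\le1-(1-p')^l\qquad\text{for every }l .
\]
So $(a_i)$ is weakly majorized by the sequence $p'(1-p')^{i-1}$, and $\sum_ia_i^2\le p'/(2-p')$. Since $S$ and $S'$ are independent, averaging over the seed gives
\[
\Pr(X_S=X_{S'})\le\frac{p'}{2-p'}+2\eta+o(1).
\]
The pairs at distance at most $\delta$ have probability $1-o(1)$, so one of them satisfies the same bound. Let $p$ and $p'$ decrease to $1-\delta$. \qed

\end{document}
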